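# Auditing against rare breaches: Simulatable sum auditors for logconcave and Gaussian-mixture priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ private values drawn from a known prior. A simulatable auditor answers each sum query exactly or denies it, and decides without seeing the new answer. Kenthapadi, Mishra, and Nissim gave such an auditor for independent logconcave values. With probability $1-\delta$ over $T$ rounds, it keeps the posterior probability of every interval of prior mass at least $\beta$ within a factor $1+\lambda$ of that mass. For fixed $\lambda$, it calls a logconcave sampler about $nT/(\delta\beta^3)$ times per query.

We obtain the same privacy with $n\cdot\mathrm{polylog}(nt/(\beta\delta))$ calls in round $t$. Our auditor needs no bound on the number of rounds and allows dependent logconcave values. It also has a utility guarantee: up to a chosen slack in $\lambda$ and $\beta$, it denies only when the accumulated risk of a breach would be of order $\delta$ or more. We extend the auditor, in expected polynomial time, to independent values from a class of non-logconcave priors that contains all finite Gaussian mixtures. For these priors the utility guarantee requires $\beta$ to be below a constant depending on the prior and on $\lambda$.

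*Keywords:* Auditing; Probabilistic compromise; Logconcavity

> "It is probable that many things should happen contrary to probability." [Agathon, in Aristotle's *Poetics*]

## 1. Introduction

Let $x=(x_1,\dots,x_n)$ be a vector of private real values, drawn from a distribution $\mathcal D$ known to everyone. An analyst asks for sums over subsets of the values, one at a time. An auditor either gives the exact sum or denies the query. Kenthapadi, Mishra, and Nissim [15] observed that a denial can itself disclose the data. They therefore required the auditor to be *simulatable*, meaning that its decision uses only what the analyst already knows.

Their main result [15, Theorem 7.3] is a simulatable auditor against *probabilistic compromise*. A breach occurs when an event $x_i\in J$, for an interval $J$ of prior mass at least $\beta$, has its probability changed by more than a factor $1+\lambda$. For independent logconcave values, their auditor keeps the probability of a breach in $T$ rounds below $\delta$.

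A small example shows what the auditor must do. Let the values be uniform on $[0,1]$, and suppose the analyst asks for the sum of $k$ of them. For large $k$, a typical answer says little about anyone. With probability $2^{-k}/k!$, however, the answer is below $1/2$, and then all $k$ values are known to be below $1/2$. Even a good query has bad answers, and the auditor must measure how rare they are.

The auditor of [15] does this by drawing random answers and testing each one on random data sets. It needs about $T/\delta$ answers to notice a rare breach, and polynomially many data sets in $1/\beta$ to examine a rare interval. So it cannot make $\delta$ negligible in polynomial time. Nor can it make $\beta$ negligible, although rare values may be the most sensitive ones [15, Section 6.2]. It is also limited to priors whose posteriors we know how to sample.

### 1.1. Contributions

Our first contribution is an exponential improvement in the dependence on $\delta$, $\beta$ and the number of rounds. For any logconcave density on $\mathbb R^n$, the number of sampler calls is polylogarithmic in all three. The reason is that unsafe answers cannot hide in thin sets. On a logarithmic quantile scale, the amount of disclosure is Lipschitz wherever it is flanked by safe answers. A short list of hypothetical answers therefore certifies the safety of all answers outside a set of known mass.

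Next we prove a utility guarantee. Theorem 7.3 of [15] asserts only privacy, and its auditor rejects any query whose estimated risk exceeds $\delta/(2T)$. Ours denies only when the total risk incurred would exceed $\delta/500$. Here risk is measured with $1+\lambda$ and $\beta$ tightened by a factor $e^{\varepsilon}$, and the cost is polynomial in $1/\varepsilon$.

Finally, we treat independent values from *tame* priors, a class containing all finite Gaussian mixtures. For these we can sample the posterior when the answered queries span a subspace nearly orthogonal to every coordinate axis. We show that a query taking a safe history out of this regime causes a breach with probability at least $1/2$, provided $\beta$ is below a constant depending on the prior and on $\lambda$. Thus the queries that we cannot analyze are ones that should be denied anyway.

### 1.2. Overview of the paper

Section 2 reviews related work. Section 3 gives the definitions, the main theorem, and three properties of a prior that suffice to prove it. Section 4 verifies these properties for logconcave priors and constructs the auditor. Section 5 verifies them for tame priors.

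## 2. Related work

### 2.1. Online auditing

The closest work is [15], and we know of no later improvement of its bounds for sum queries under probabilistic compromise. Nabar et al. [21] give auditors for max and min queries, and study the utility of sum auditing when only full disclosure counts as a breach. Duan [12] derives conditions under which large sums are private without noise, and uses them for simulatable auditing. Noiseless privacy [5] and statistical privacy [7] also rely on the randomness of the data. These works give sufficient conditions under definitions modeled on differential privacy. Our aim is to approximate the actual risk of an arbitrary query.

Our accounting resembles the privacy filters of Rogers et al. [23]. We reach rare quantiles by multilevel splitting, a standard method of rare-event simulation [1].

### 2.2. Conditioning on linear constraints

Poincaré inequalities for a non-logconcave product measure conditioned on its total sum are well known [16, 13, 19]. So is the convexifying effect of block averages [13], and both have been studied for spline projections [11]. Section 5 needs such statements for arbitrary subspaces of low coherence. Our proof adapts the one-site argument of Helffer [14] and Ledoux [17] to projected coordinate directions, in the spirit of Barthe and Cordero-Erausquin [4]. We combine it with a variational formula of the kind introduced by Ball, Barthe, and Naor [3]. Posterior sampling from noisy linear measurements with non-logconcave priors is studied in [8, 20].

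## 3. Probabilistic compromise

### 3.1. Privacy definition

We identify a query with its indicator vector $q$. Let $V$ be the span of the answered queries, $P$ the orthogonal projection onto $V$, and $Q=I-P$. Knowing the answers is the same as knowing $y=Px$. The *posterior* $\mu_{V,y}$ is obtained by restricting the density of $\mathcal D$ to $y+V^\perp$ and normalizing. Let $H_i$ be the prior law of $x_i$, and put $\Lambda=\ln(1+\lambda)$.

**Definition 3.1.** The *distortion* of a posterior $\mu$ is
$$\Delta_\beta(\mu)=\sup\left\{\left|\ln\frac{\mu(x_i\in J)}{H_i(J)}\right| : i\in[n],\ J\text{ an interval},\ H_i(J)\ge\beta\right\}.$$
The posterior is *safe* if $\Delta_\beta(\mu)\le\Lambda$. An auditor is *$(\lambda,\delta,\beta,T)$-private* if no adaptive analyst reaches an unsafe posterior within $T$ rounds with probability more than $\delta$.

This restates the definition of [15]. To discuss utility, fix a slack $0<\varepsilon\le\min\{1,\Lambda\}$ and put $\beta'=e^{-\varepsilon}\beta$. Call $\mu$ *strictly safe* if $\Delta_{\beta'}(\mu)\le\Lambda-\varepsilon$.

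A query $q$ is *informative* if $q\notin V$. In that case let $w=Qq/|Qq|$ and $V'=V\oplus\mathbb Rw$. Answering $q$ is equivalent to revealing $Z=\langle w,x\rangle$. We write $f$ for the density of $Z$ under $\mu_{V,y}$, and $\mu_z=\mu_{V',y+zw}$. The *risk* and the *strict risk* of $q$ are
$$p=\Pr[\mu_Z\text{ is not safe}],\qquad p'=\Pr[\mu_Z\text{ is not strictly safe}].$$
Clearly $p\le p'$. Both are defined to be zero if $q\in V$.

### 3.2. The main theorem

**Definition 3.2.** A distribution $H$ on $\mathbb R$ with density $h=e^{-u}$ is *tame* if $|u''|\le L$ and $u=u_0+u_1$, where $u_0,u_1$ are smooth, $u_0''\ge m>0$, and $\sup u_1-\inf u_1\le B<\infty$.

It suffices that $u$ be smooth, with $|u''|\le L$ everywhere and $u''\ge2m$ outside a compact set. Indeed, choose $u_1''$ even, compactly supported, of integral zero, at most $m$ everywhere, and at most $-L-m$ on that set, and take $u_1'(0)=0$. Every finite mixture of nondegenerate Gaussians qualifies. In each tail one component dominates exponentially, so $u''$ has a positive limit there.

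Real arithmetic has unit cost. For logconcave priors we use, as in [15, Theorem 7.1], a procedure *Sample* [18] that draws from a given logconcave density within a given total variation distance. We treat it as a black box and count its calls. For tame priors we assume that $u$ and $u'$ can be evaluated, we bound the whole running time, and constants may depend on $H$.

**Theorem 3.1.** *Let $\mathcal D$ have a logconcave density on $\mathbb R^n$, or let $\mathcal D=H^n$ with $H$ tame. Let $\lambda>0$, $0<\beta\le1/2$, $0<\delta<1$ and $0<\varepsilon\le\min\{1,\Lambda\}$. Algorithm 3 below is a simulatable auditor with the following properties.*

1. *It is $(\lambda,\delta,\beta,T)$-private for all $T$ simultaneously.*

2. *Put $\ell=\ln\frac{nt(1+\lambda)}{\beta\delta}$. In the logconcave case, round $t$ uses $n\cdot\mathrm{poly}(\ell,1/\varepsilon)$ calls to Sample and $\mathrm{poly}(n,\ell,1/\varepsilon)$ other operations. In the tame case, it takes expected time $\mathrm{poly}(n,\ell,1/\varepsilon)$.*

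3. *In the tame case assume also $\beta\le\beta_0(H,\lambda)$, a positive constant defined in Section 5.3. Then:*

   (a) *With probability at least $1-\delta/2$, whenever a query is denied at a safe posterior, its strict risk and those of the previously answered queries sum to more than $\delta/500$.*

   (b) *Suppose an adaptive analyst $\mathcal A$, if always answered, would with probability $\delta_{\mathcal A}$ reach a posterior that is not strictly safe. Then $\mathcal A$ is ever denied with probability at most $501\,\delta_{\mathcal A}/\delta+\delta/2$.*

For comparison, no private auditor can always answer an analyst who would then cause a breach with probability more than $\delta$.

### 3.3. A general approach

The *coherence* of $V$ is $\max_iP_{ii}$. For a logconcave prior, call $V$ *admissible* if its coherence is less than $1$, that is, if it contains no coordinate vector $e_i$. For a tame prior, call $V$ admissible if its coherence is at most the constant $\kappa_0$ of Section 5.

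A *$(\xi,\eta)$-estimate* of a distribution $\nu$ on $\mathbb R$ is a measure $\hat\nu$, with a step function as its density, such that
$$e^{-\xi}\nu(J)-\eta\le\hat\nu(J)\le e^{\xi}\nu(J)\quad\text{for all intervals }J.$$
We always take $\xi\le1/10$. If $\eta\le\xi a/10$ and $\max\{\nu(J),\hat\nu(J)\}\ge a$, then $\nu(J)\ge e^{-\xi}a$, and hence
$$|\ln(\hat\nu(J)/\nu(J))|\le2\xi. \tag{1}$$

The auditor relies on three properties. In each, $V$ is admissible.

- **(P1)** If $V'$ is admissible, then $z\mapsto f(z)\,\mu_z(x_i\in J)$ is logconcave for every $i$ and every interval $J$, including $J=\mathbb R$.
- **(P2)** A $(\xi,\eta)$-estimate of the law of any $x_i$ under $\mu_{V,y}$ can be computed with failure probability $\zeta$, at a cost polynomial in $1/\xi$ and $\ln(1/(\eta\zeta))$. The same holds for the law of $Z$ if $V'$ is admissible.
- **(P3)** If $\mu_{V,y}$ is safe and $V'$ is not admissible, then $p\ge1/2$.

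Property (P3) is used only for part 3 of the theorem.

## 4. Simulatable sum auditing

We first give the idea. The possible answers form a line. We parametrize it by the log-odds of the quantile, so that all answers but a set of mass $\delta/(4n)$ lie in an interval of length $O(\ln(n/\delta))$. We test a grid of answers in this interval and charge the query for the cells that we cannot certify.

### 4.1. Properties of logconcave distributions

Let $f$ be a logconcave density on $\mathbb R$ with distribution function $F$. Define $z(s)$ by $F(z(s))=e^s/(1+e^s)$. If $Z$ has density $f$, its log-odds coordinate $s$ has the logistic density $e^s/(1+e^s)^2$, whose logarithm is $1$-Lipschitz.

**Lemma 4.1.** *The function $\ln f(z(s))$ is $1$-Lipschitz, and $\ln z'(s)$ is $2$-Lipschitz.*

**Proof.** The function $I=f\circ F^{-1}$ is positive and concave on $(0,1)$, since its derivative is $(\ln f)'\circ F^{-1}$ (see [6]). Hence for $a<a'$,
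$$\frac{1-a'}{1-a}\le\frac{I(a')}{I(a)}\le\frac{a'}{a}.$$
This gives the first claim. The second follows because $z'(s)$ is the logistic density divided by $f(z(s))$. □

**Lemma 4.2.** *A logconcave prior satisfies (P1)–(P3). An estimate uses $\mathrm{poly}(1/\xi,\ln(1/(\eta\zeta)))$ calls to Sample.*

**Proof.** Marginals of logconcave functions are logconcave [22], and $\{x:x_i\in J\}$ is convex. This gives (P1).

For (P3), the answer determines some $x_i$. One of the two open half-lines ending at its value has prior mass at least $1/2$ and posterior mass zero. So $p=1$.

For (P2), the law $\nu$ to be estimated has a logconcave density. We can sample its restriction to a half-line by calling Sample on the posterior restricted to a half-space. Put
$$\tau=\xi/8,\qquad M=\lceil2\ln(2/\eta)/\tau\rceil,\qquad\gamma=\xi/(100M).$$
Let $z_0$ be an empirical median of $\nu$. For $0\le k<M$, let $z_{k+1}$ be an empirical $\tau$-quantile of $\nu$ conditioned on $(z_k,\infty)$. Proceed symmetrically to the left of $z_0$.

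At each step use $O(\gamma^{-2}\ln(M/\zeta))$ samples, each with total variation error $\gamma/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-\zeta$ every quantile is correct to within $\gamma$ in conditional mass. Then:

- the mass of $(z_k,z_{k+1}]$ is within a factor $e^{\xi/2}$ of $\frac12\tau(1-\tau)^k$;
- the mass beyond $z_M$ is at most $(1-\tau/2)^M\le\eta/2$;
- the log-odds change by at most $4\tau$ across a cell, so by Lemma 4.1 the density varies there by a factor at most $e^{\xi/2}$.

Spreading the mass $\frac12\tau(1-\tau)^k$ uniformly over the $k$th cell on each side gives the estimate. □

The rest of this section uses only Lemma 4.1 and (P1)–(P3), so it applies to both kinds of prior.

### 4.2. Testing the safety of a posterior

Put $b=\beta e^{-\Lambda-2}$.

> **Algorithm 1** SAFE.
> 1. Input: a posterior $\mu$ for an admissible subspace. Let $\xi=\varepsilon/16$.
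> 2. For each $i$, compute $(\xi,\xi b/10)$-estimates $\hat\mu_i$ and $\hat H_i$ of the posterior and prior laws of $x_i$.
> 3. Pass if $|\ln(\hat\mu_i(J)/\hat H_i(J))|\le\Lambda-\varepsilon/2$ for all $i$ and all intervals with $\hat H_i(J)\ge e^{-\varepsilon/2}\beta$. Otherwise fail.

The prior is the posterior for $V=\{0\}$, so (P2) supplies $\hat H_i$. Once we fix the pieces containing the endpoints of $J$, both estimated masses are affine in those endpoints. Step 3 therefore reduces to polynomially many linear programs in two variables.

**Lemma 4.3.** *Suppose the estimates are accurate. If SAFE passes, then $\Delta_\beta(\mu)\le\Lambda-\varepsilon/4$. If it fails, then $\Delta_{\beta'}(\mu)>\Lambda-3\varepsilon/4$.*

**Proof.** Suppose it passes and $H_i(J)\ge\beta$. By (1), $J$ is examined in step 3, so $\hat\mu_i(J)\ge b$. Thus (1) applies to both estimates, and the true log-ratio is within $4\xi=\varepsilon/4$ of the estimated one.

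Conversely, suppose $\Delta_{\beta'}(\mu)\le\Lambda-3\varepsilon/4$. Every examined interval has $H_i(J)\ge\beta'$, and so $\mu(x_i\in J)\ge b$. Again (1) applies to both estimates, and the test passes. □

### 4.3. Estimating the risk of a query

Let $V'$ be admissible. By (P1) the density $f$ of $Z$ is logconcave. Write $\Delta_\gamma(s)$ for $\Delta_\gamma(\mu_{z(s)})$, and put $K=42(6+\ln(1/b))$.

**Lemma 4.4.** *Let $\gamma\in\{\beta,\beta'\}$. Suppose $\Delta_\gamma(s_\pm)\le\Lambda$ for some $s_-\in[s_0-3,s_0-1]$ and $s_+\in[s_0+1,s_0+3]$. Then $\Delta_\gamma$ is finite and $K$-Lipschitz on $[s_0-\frac12,s_0+\frac12]$.*

**Proof.** Fix $i$ and $J$ with $H_i(J)\ge\gamma$. The function $\phi(z)=\ln\big(f(z)\mu_z(x_i\in J)\big)$ is concave by (P1). Let $f_0=f(z(s_0))$.

By Lemma 4.1, $\phi\le\ln f_0+3$ on $[z(s_-),z(s_+)]$. At both endpoints $\mu_z(x_i\in J)\ge b$, so $\phi\ge\ln f_0-3+\ln b$ there, and by concavity also in between. Thus $\phi$ oscillates by at most $\Omega=6+\ln(1/b)$ on this interval.

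Let $|s-s_0|\le1/2$. By Lemma 4.1, $z(s)$ is at distance at least $\frac12e^{-2}z'(s_0)$ from both endpoints, and $z'(s)\le e\,z'(s_0)$. The absolute slope of a concave function is at most its oscillation divided by the distance to the nearer endpoint. Hence $\phi(z(s))$ is $2e^3\Omega$-Lipschitz in $s$.

Subtracting $\ln f(z(s))$ shows that $\ln\mu_{z(s)}(x_i\in J)$ is Lipschitz with constant $2e^3\Omega+1\le K$. It also lies in $[\ln b-6,0]$. Taking the supremum over $i$ and $J$ proves the lemma. □

Put $\sigma=1/\lceil8K/\varepsilon\rceil$, $N=2/\sigma$ and $S=\lceil\ln(8n/\delta)\rceil$. Let $C_k=[k\sigma,(k+1)\sigma)$.

> **Algorithm 2** CHARGE.
> 1. Compute a $(\sigma/4,\ \sigma e^{-S-4}/40)$-estimate $\hat\nu$ of the law of $Z$.
> 2. For each integer $k$ with $|k\sigma|\le S+2$, choose a *probe* $z_k$ with $\hat\nu((-\infty,z_k])=e^{k\sigma}\hat\nu((z_k,\infty))$, and run SAFE on $\mu_{z_k}$.
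> 3. For $|k\sigma|\le S$, *flag* the cell $C_k$ if one of the probes $k-N$, $k$, $k+N$ fails.
> 4. Return the total logistic mass $c$ of the flagged cells.

**Lemma 4.5.** *If all estimates are accurate, then $p\le c+\delta/(4n)$ and $c\le125\,p'$.*

**Proof.** Both half-lines in step 2 have estimated mass at least $e^{-S-4}$. By (1), the true log-odds coordinate $s_k$ of $z_k$ satisfies $|s_k-k\sigma|\le\sigma$. Every point of $C_k$ is therefore within $2\sigma$ of $s_k$. Note that $2K\sigma\le\varepsilon/4$.

Suppose $|k\sigma|\le S$ and $C_k$ is not flagged. By Lemma 4.3, $\Delta_\beta\le\Lambda-\varepsilon/4$ at $s_{k-N}$, $s_k$ and $s_{k+N}$. Lemma 4.4 with $s_0=k\sigma$ then gives $\Delta_\beta\le\Lambda$ throughout $C_k$. So every unsafe answer lies in a flagged cell or has $|s|>S$. The latter set has mass at most $2e^{-S}\le\delta/(4n)$. This proves the first inequality.

For the second, let $\mathcal B=\{s:\Delta_{\beta'}(s)>\Lambda-\varepsilon\}$, a set of mass $p'$. We claim that if probe $k$ fails, then one of $C_{k-N}$, $C_k$, $C_{k+N}$ is contained in $\mathcal B$. Suppose neither outer cell is. Then Lemma 4.4 applies with $\gamma=\beta'$ and $s_0=k\sigma$. Since $\Delta_{\beta'}(s_k)>\Lambda-3\varepsilon/4$, we get $C_k\subseteq\mathcal B$, as claimed.

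Hence every flagged $C_k$ has $C_{k+jN}\subseteq\mathcal B$ for some $|j|\le2$. The mass of $C_k$ is at most $e^{2|j|}$ times that of $C_{k+jN}$. Summing separately for each $j$ gives
$$c\le(1+2e^2+2e^4)\,p'\le125\,p'.\qquad\square$$

### 4.4. Constructing the simulatable auditor

The auditor stores $V$, $y$, the round number, and the amount $\Gamma$ charged so far. Initially $V=\{0\}$ and $\Gamma=0$.

> **Algorithm 3** Sum auditor, round $t$.
> 1. If $q_t\in V$, answer and end the round.
> 2. If $V'$ is not admissible, deny and end the round.
> 3. Compute $c_t$ by CHARGE, with total failure probability at most $\delta/(4t^2)$.
> 4. If $\Gamma+c_t>\delta/4$, deny. Otherwise answer, add $c_t$ to $\Gamma$, and update $V$ and $y$.

**Proof of Theorem 3.1, parts 1 and 3.** The decisions depend only on the queries, the earlier answers, and coins independent of $x$. An analyst running the same program obtains identically distributed decisions, so the auditor is simulatable.

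Let $\mathcal F_t$ consist of the earlier answers and both parties' coins, up to and including the decision in round $t$. Given $\mathcal F_t$, the law of $x$ is the current $\mu_{V,y}$. This follows by induction: fresh coins carry no information about $x$, and an answer conditions on the value of $Z$. Let $p_t$ and $p'_t$ be the risk and strict risk of $q_t$.

*Part 1.* Let $G_t$ be the event that all estimates through round $t$ are accurate. It is determined by $\mathcal F_t$. Some $G_t$ fails with probability at most $\sum_t\delta/(4t^2)<\delta/2$. Therefore
$$\Pr[\text{a breach ever occurs}]\le\frac\delta2+\mathbb E\sum_t\mathbf 1[G_t\text{ holds and }q_t\text{ is answered}]\;p_t.$$
At most $n$ informative queries are answered, and their charges sum to at most $\delta/4$. By Lemma 4.5, the sum is always at most $\delta/4+n\cdot\delta/(4n)=\delta/2$.

*Part 3(a).* Suppose all estimates are accurate. A denial in step 2 at a safe posterior has $p'_t\ge p_t\ge1/2$, by (P3). A denial in step 4 has $\Gamma+c_t>\delta/4$. By Lemma 4.5, the corresponding strict risks then sum to more than $\delta/500$.

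*Part 3(b).* Couple the real interaction with the one in which every query is answered, so that they agree until the first denial. In the latter, let $t^*$ be the first round after which the posterior is not strictly safe. Then
$$\mathbb E\sum_{t\le t^*}p'_t=\Pr[t^*<\infty]=\delta_{\mathcal A}.$$
By the proof of 3(a), a denial requires an inaccurate estimate, or $t^*<\infty$, or $\sum_{t\le t^*}p'_t>\delta/500$. By Markov's inequality, these events have total probability at most $\delta/2+\delta_{\mathcal A}+500\,\delta_{\mathcal A}/\delta$. □

### 4.5. Running time

CHARGE makes $O(SK/\varepsilon)$ probes and computes $2n$ estimates for each, besides the estimate for $Z$. In every estimate, $1/\xi$ and $\ln(1/(\eta\zeta))$ are polynomial in $\ell$ and $1/\varepsilon$. Part 2 of Theorem 3.1 follows from Lemma 4.2 in the logconcave case.

In the tame case it follows from Lemma 5.5 below, whose cost is also polynomial in $|y|$. We have $|y|\le|x|$, and each fixed moment of $|x|$ is polynomial in $n$.

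**Remark.** The proof allows arbitrary real query vectors. In the logconcave case, it uses only that each protected quantity is a nonzero linear function of $x$. Any polynomially long list of such functions, for example household totals, can thus be protected as well. A subspace is then admissible if it contains none of them.

## 5. Priors that are not logconcave

We now verify (P1)–(P3) for $\mathcal D=H^n$ with $H$ tame. Put
$$\rho=\tfrac12me^{-B},\qquad\alpha=\rho/2,\qquad\theta=\rho/L,\qquad\kappa_0=\theta^2/8.$$
Since $u-u_0$ is bounded, $m\le L$, and so $\theta\le1/2$. Let $U(x)=\sum_ju(x_j)$ and $D=\nabla^2U=\mathrm{diag}(u''(x_j))$. The function $e^{-U}$ has Gaussian decay and $\nabla U$ has linear growth, which justifies the differentiations under the integral sign below.

A measure has *gap* $a$ if $\operatorname{Var}(g)\le a^{-1}\mathbb E|\nabla g|^2$ for all smooth $g$. A density with an $a$-strongly convex potential on an interval has gap $a$. Perturbing the potential by a function of oscillation $B$ costs at most a factor $e^{B}$. These are the Bakry–Émery and Holley–Stroock criteria [2], and they give the following fact.

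**(F)** If $k''\ge-m/2$, the probability measure proportional to $e^{-u-k}$ on any interval has gap $\rho$.

For a coordinate $j$, we will use the vector $v_j=Qe_j/Q_{jj}\in V^\perp$. Its $j$th entry is $1$, and
$$|v_j|^2=1/Q_{jj},\qquad|v_j-e_j|^2=P_{jj}/Q_{jj}. \tag{2}$$

### 5.1. Subspaces of low coherence

In this subsection $V$ has coherence at most $\theta/6$ and $\mu=\mu_{V,y}$. Derivatives of functions on $E=y+V^\perp$ are taken within $E$.

**Lemma 5.1.** *For every $j$, and every smooth $g$ on $E$ that is bounded with bounded gradient,*
$$\int\big(|\nabla g|^2+u''(x_j)g^2\big)\,d\mu\ge\alpha\int g^2\,d\mu.$$

**Proof.** By a cutoff we may assume that $g$ has compact support.

First consider a probability measure $\nu\propto e^{-W}$ on $\mathbb R$ with gap $\rho$, and let $G'=g$. Integration by parts gives
$$\|g\|^2=-\int(G-\mathbb EG)(g'-W'g)\,d\nu\le\rho^{-1/2}\|g\|\,\|g'-W'g\|,$$
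with norms in $L^2(\nu)$. Integrating by parts once more,
$$\int(g'^2+W''g^2)\,d\nu=\|g'-W'g\|^2\ge\rho\|g\|^2. \tag{3}$$

Now decompose $\mu$ along lines parallel to $v_j$, each parametrized by $x_j$. On such a line the potential is $W=u+k$. By (2), $|k''|\le LP_{jj}/Q_{jj}\le m/2$. So (F) applies, and (3) holds on every line.

If $g'$ denotes the derivative along the line, then $|\nabla g|^2\ge Q_{jj}g'^2$. Also $|u''-Q_{jj}W''|\le2LP_{jj}$. Hence
$$|\nabla g|^2+u''(x_j)g^2\ge Q_{jj}(g'^2+W''g^2)-2LP_{jj}g^2.$$
Integrate and use $Q_{jj}\rho-2LP_{jj}\ge\frac{11}{12}\rho-\frac13\rho\ge\alpha$. □

**Lemma 5.2.** *For every $y\in V$, the measure $\mu_{V,y}$ has gap $\alpha$. The density $e^{-\Psi}$ of $Px$ on $V$ satisfies $\alpha I\preceq\nabla^2\Psi\preceq LI$.*

**Proof.** For $\varphi\in C_c^\infty(E)$, put $\mathcal L\varphi=\operatorname{div}\nabla\varphi-\langle\nabla U,\nabla\varphi\rangle$. Such functions are dense in the mean-zero subspace of $L^2(\mu)$ [10]. (A function $g$ orthogonal to all of them is smooth with $\mathcal Lg=0$. Then $\int|\nabla(\chi g)|^2d\mu=\int g^2|\nabla\chi|^2d\mu$ for cutoffs $\chi$, which forces $g$ to be constant.)

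Bochner's formula states that
$$\int(\mathcal L\varphi)^2d\mu=\int\big(\|\nabla^2\varphi\|_{HS}^2+\langle\nabla\varphi,D\nabla\varphi\rangle\big)d\mu.$$
By density, $\operatorname{Var}_\mu g=\sup_\varphi\int(-2g\mathcal L\varphi-(\mathcal L\varphi)^2)\,d\mu$. Thus
$$\operatorname{Var}_\mu g=\sup_\varphi\int\Big(2\langle\nabla g,\nabla\varphi\rangle-\|\nabla^2\varphi\|_{HS}^2-\langle\nabla\varphi,D\nabla\varphi\rangle\Big)d\mu. \tag{4}$$

Let $a\in V$. Apply Lemma 5.1 to the $j$th coordinate of $a-\nabla\varphi$, and sum over $j$. Since $a\perp\nabla\varphi$, we get
$$\int\Big(\|\nabla^2\varphi\|_{HS}^2+\langle a-\nabla\varphi,D(a-\nabla\varphi)\rangle\Big)d\mu\ge\alpha|a|^2+\alpha\int|\nabla\varphi|^2d\mu. \tag{5}$$
Taking $a=0$ and substituting in (4) gives $\operatorname{Var}_\mu g\le\alpha^{-1}\int|\nabla g|^2d\mu$.

Next, differentiating $e^{-\Psi(y)}=\int_{V^\perp}e^{-U(y+v)}dv$ twice gives
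$$\partial_a^2\Psi(y)=\int\langle a,Da\rangle\,d\mu-\operatorname{Var}_\mu\langle a,\nabla U\rangle. \tag{6}$$
This is at most $L|a|^2$. The gradient of $\langle a,\nabla U\rangle$ within $E$ is $QDa$. So by (4), the right side of (6) equals the infimum over $\varphi$ of the left side of (5). It is therefore at least $\alpha|a|^2$. □

### 5.2. The posterior of one value

Let $V$ be admissible. Choose a matrix $A$ whose rows are an orthonormal basis of $V$, and use these coordinates on $V$. Its columns satisfy $|a_j|^2=P_{jj}$. Fix $i$, and let $A_{-i}$ and $x_{-i}$ omit the $i$th column and entry.

The matrix $(I-a_ia_i^{\mathsf T})^{-1/2}A_{-i}$ has orthonormal rows, and its squared column norms are at most $\kappa_0/(1-\kappa_0)\le\theta/6$. Applying Lemma 5.2 to it gives two facts.

- The measure $\mu_{V,y}$ conditioned on $x_i=r$ has gap $\alpha$, for every $r$.
- The density $e^{-\Phi}$ of $A_{-i}x_{-i}$ satisfies $\alpha I\preceq\nabla^2\Phi\preceq2LI$.

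The joint density of $(x_i,Ax)$ is $h(r)e^{-\Phi(y-ra_i)}$. In particular, the posterior density of $x_i$ has the form
$$h(r)e^{-k(r)},\qquad\alpha P_{ii}\le k''\le2LP_{ii}. \tag{7}$$

**Lemma 5.3.** *A tame prior satisfies (P1).*

**Proof.** We show that $y\mapsto\int_Jh(r)e^{-\Phi(y-ra_i)}dr$ is logconcave for every admissible subspace. Applying this to $V'$ and restricting to a line gives (P1).

We may assume $J$ has positive length. In a unit direction $e$, the second derivative of the negative logarithm is
$$\mathbb E\big[\partial_e^2\Phi(y-ra_i)\big]-\operatorname{Var}\big[\partial_e\Phi(y-ra_i)\big],$$
where $r\in J$ has density proportional to the integrand. By (F), this law has gap $\rho$. The function inside the variance is $2L|a_i|$-Lipschitz in $r$. So the expression is at least $\alpha-4L^2\kappa_0/\rho=0$. □

### 5.3. Inadmissible queries are risky

Define
$$R=\frac{64(1+\lambda)}{\theta^2\sqrt\alpha},\qquad J_-=(-\infty,-R],\quad J_0=[-R/2,R/2],\quad J_+=[R,\infty).$$
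Let $\beta_0(H,\lambda)$ be the least of the three masses $H(J_-)$, $H(J_0)$, $H(J_+)$. It is positive and does not depend on $n$ or $\delta$.

**Lemma 5.4.** *A tame prior satisfies (P3) whenever $\beta\le\beta_0(H,\lambda)$.*

**Proof.** Let $\mu=\mu_{V,y}$ be safe. We show that the coherence of $V$ is far below $\kappa_0$, so that an inadmissible query must put substantial weight on one value.

*Step 1: the coherence is small.* Fix $i$ and take $k$ from (7). By safety, the $H$-average of $e^{-k}$ over each of the three intervals lies in $[e^{-\Lambda},e^{\Lambda}]$. So there are points $r_\pm\in J_\pm$ with $k(r_\pm)\le\Lambda$, and $r_0\in J_0$ with $k(r_0)\ge-\Lambda$. Strong convexity gives
$$2\Lambda\ge\tfrac12\alpha P_{ii}(r_0-r_-)(r_+-r_0)\ge\tfrac38\alpha P_{ii}R^2.$$
Hence $P_{ii}\le\theta^4/512$ for every $i$.

*Step 2: the answer moves with one value.* Since $V'$ is not admissible, $P_{ii}+w_i^2>\theta^2/8$ for some $i$. Replacing $w$ by $-w$ if necessary, we have $w_i\ge\theta/4$. Let $M(r)=\mathbb E_\mu[Z\mid x_i=r]$. Translation along $v_i$ carries the slice $x_i=r$ to the other slices, so
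$$M'(r)=\langle w,v_i\rangle-\operatorname{Cov}\big(Z,\langle v_i-e_i,\nabla U\rangle\;\big|\;x_i=r\big).$$
Here we have dropped $\langle e_i,\nabla U\rangle=u'(r)$, which is constant on the slice.

The first term is $w_i/Q_{ii}\ge\theta/4$. The slice has gap $\alpha$, and $|v_i-e_i|\le\theta^2/16$ by (2) and Step 1. So the covariance has absolute value at most $L|v_i-e_i|/\alpha\le\theta/8$. Thus $M'\ge\theta/8$ everywhere.

*Step 3: most answers are unsafe.* Put $d=R\theta/8$ and $\bar z=\mathbb E_\mu Z$. Since $M(R)-M(-R)\ge2d$, either $M\ge\bar z+d$ on $J_+$, or $M\le\bar z-d$ on $J_-$. The two cases are treated in the same way, so assume the first.

Let $\mathcal E$ be the event $Z\le\bar z+d/2$. The variance of $Z$ is at most $1/\alpha$, both under $\mu$ and on each slice. By Chebyshev's inequality,
$$\mu(\mathcal E^c)\le\omega,\qquad\mu(\mathcal E\mid x_i\in J_+)\le\omega,\qquad\text{where }\ \omega=\frac4{\alpha d^2}=\frac{\theta^2}{16(1+\lambda)^2}.$$
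If $\mu_z$ is safe, then $\mu_z(x_i\in J_+)\ge\mu(x_i\in J_+)/(1+\lambda)^2$, because $\mu$ is safe too. Integrating over the safe answers in $\mathcal E$ gives
$$\mu(\mathcal E\text{ holds and }\mu_Z\text{ is safe})\le(1+\lambda)^2\omega.$$
Hence $1-p\le\omega+(1+\lambda)^2\omega<1/2$. □

### 5.4. Computing the estimates

The following lemma, proved in Appendix A, completes the proof of Theorem 3.1.

**Lemma 5.5.** *A tame prior satisfies (P2). An estimate takes expected time $\mathrm{poly}(n,|y|,1/\xi,\ln(1/(\eta\zeta)))$.*

**Remark.** A small constant $\beta$ does not make part 3(b) vacuous. Fix $H$, $\lambda$, $\beta$ and $\varepsilon<\Lambda$. Consider a fixed query sequence whose span has coherence at most $c/\ln(n/\zeta)$, where $\zeta\le1/2$ and $c$ is a small constant.

In (7) we have $k'(x_i)=-\langle a_i,\nabla\Phi(A_{-i}x_{-i})\rangle$. Integrating the bound $\Phi(y-v)\le\Phi(y)-\langle v,\nabla\Phi(y)\rangle+L|v|^2$ gives $\mathbb Ee^{\langle v,\nabla\Phi\rangle}\le e^{L|v|^2}$. The values $x_i$ also have Gaussian tails. So with probability $1-\zeta$, we have $|k'(0)|=O(\sqrt c)$ and $k''=O(c)$ for all $i$ and all intermediate spans.

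For small enough $c$, each posterior marginal is then close enough to $H$ in total variation to be strictly safe. Thus $\delta_{\mathcal A}\le\zeta$.

## 6. Conclusions and future directions

For logconcave priors, exponentially unlikely breaches of exponentially rare intervals can be audited with polynomially many sampler calls. For tame priors the same privacy is achieved in expected polynomial time. When $\beta\le\beta_0(H,\lambda)$, the queries rejected for computational reasons are themselves likely to cause a breach.

We make no claim of practicality. The polynomials have high degree, and $\kappa_0$ and $\beta_0$ are very small for well-separated mixtures. We have not proved the utility guarantee for tame priors with $\beta>\beta_0$. Discrete and heavy-tailed priors, and the protection of nonlinear functions of a group, are outside our results.

## Appendix A. Proof of Lemma 5.5

We use the following result of Chen, Chewi, Salim, and Wibisono [9, Theorem 4 and Section 4.2]. Let $\pi\propto e^{-W}$ on $\mathbb R^d$ have gap $\alpha$, with $\nabla W$ being $L$-Lipschitz. Suppose we can sample a starting distribution with density at most $e^{M}\pi$. Then the proximal sampler draws from $\pi$ within total variation $\gamma$ in expected time $\mathrm{poly}(d,L/\alpha,M,\ln(1/\gamma))$. Its rejection step needs only an approximate minimizer of a well-conditioned strongly convex function, which gradient descent provides.

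Below, $C$ denotes constants depending on $H$. Tameness gives $mr^2/4-C\le u(r)\le Lr^2+C$. Comparison with Gaussian integrals shows that, for every subspace $V$ and every $y\in V$,
$$\mathbb E_{\mu_{V,y}}e^{m|x|^2/8}\le e^{L|y|^2+Cn}. \tag{8}$$
It also shows that the Gaussian on $y+V^\perp$ with mean $y$ and covariance $I/(2L)$ has density at most $e^{L|y|^2+Cn}\mu_{V,y}$. So every posterior with gap $\alpha$ can be sampled in expected time $\mathrm{poly}(n,|y|,\ln(1/\gamma))$.

Both tasks in (P2) ask for the law of $\langle w,x\rangle$ for a unit vector $w\perp V$. For $x_i$, take $w=Qe_i/|Qe_i|$ and note that $x_i=y_i+|Qe_i|\langle w,x\rangle$. In both cases the slices $\mu_z$ have gap $\alpha$, by Lemma 5.2 and Section 5.2. Write the desired density as $e^{-\psi}$. Then
$$\psi'(z)=\mathbb E_{\mu_z}\langle w,\nabla U\rangle,\qquad\operatorname{Var}_{\mu_z}\langle w,\nabla U\rangle\le L^2/\alpha.$$
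As in (6), it follows that $|\psi''|\le L+L^2/\alpha$. We recover $\psi$ by integrating its derivative, the method known as thermodynamic integration.

By (8), a window $[-\Theta,\Theta]$ with $\Theta=O\big(\sqrt{n+|y|^2+\ln(1/(\eta\xi))}\big)$ carries all the mass except $\min\{\eta,\xi/4\}$. Applying (8) to the slices shows that $|\psi'|$ is polynomially bounded on this window. Choose a mesh containing $0$, with inverse polynomial spacing, so that between neighboring points $\psi'$ varies by at most $\xi/(20\Theta)$ and $\psi$ by at most $\xi/10$.

At each mesh point, estimate $\psi'$ within $\xi/(20\Theta)$ by a median of batch means. By the variance bound, a polynomial batch of exact samples succeeds with probability $0.9$. Choose the sampling error so that a batch can be coupled with exact samples with probability $0.9$. Logarithmically many batches then make all the estimates correct with probability $1-\zeta$.

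Summing these estimates outward from $0$ gives a step function $\hat\psi$ with $|\hat\psi-(\psi-\psi(0))|\le\xi/4$ on the window. Normalize $e^{-\hat\psi}$ to have mass one there. The result is within a factor $e^{\xi/2}$ of the true density conditioned on the window, and hence within $e^{\xi}$ of $e^{-\psi}$ on the window. The mass outside is at most $\eta$, so this is a $(\xi,\eta)$-estimate. □
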